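\documentclass[12pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the minimax estimation of a Rician signal under unknown and spatially varying noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Magnitude images in magnetic resonance follow a Rician distribution whose amplitude and noise level are both unknown and both change from point to point. We determine, up to constants, the minimax risks of these two functions in the supremum norm, given $n$ independent observations on a regular grid in dimension $d$. The amplitude is bounded, has smoothness $s$, and obeys a prescribed lower bound, which may be zero or depend on $n$. The noise power has smoothness $r$ and is bounded above and below. When the amplitude may vanish, its rate is $n^{-1/E}$ up to a logarithmic factor, where
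\[
E=\max\{4+d/s,\ 8+\min(d/s,2d/r),\ 2d/r\},
\]
compared with $E=4+d/s$ for known noise. At intermediate signal strengths there are infinitely many regimes, indexed by the number of moments from which a rough noise level can conceal the signal. Over a bounded range of smoothness, adaptation is free if $r\geq 2s$. Without such a restriction it can cost a power of $n$ for every estimator, and hence for every prior, and we characterize the attainable exponents. The results hold for all noncentral chi data with known degrees of freedom.
\end{abstract}

\section{Introduction}

The Rician distribution is the law of the length of a planar Gaussian vector with nonzero mean. If $Z$ is standard normal in $\R^2$ and $v$ is a unit vector, then
\begin{equation}\label{model}
X=|\eta v+\alpha Z|
\end{equation}
has the density
\begin{equation*}
f(x;\eta,\alpha)=\frac{x}{\alpha^2}\exp\left(-\frac{x^2+\eta^2}{2\alpha^2}\right)I_0\left(\frac{\eta x}{\alpha^2}\right),\qquad x>0,
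\end{equation*}
where $\eta\geq0$ is the amplitude and $\alpha>0$ is the noise level. The model goes back to Rice \cite{rice} and is the usual description of fading channels and of magnitude images in magnetic resonance. Taking $Z$ in $\R^q$ gives the noncentral chi distribution, which describes images combined from $q/2$ coils.

For identically distributed data, Talukdar and Lawing \cite{talukdar} compared the moment and maximum likelihood estimators of $(\eta,\alpha)$. Achire, Ramos and Ramos \cite{achire} derived the Jeffreys prior, proved that its posterior is proper for three or more observations that are not all equal, and named the incorporation of covariates as a direction for further work. In imaging the covariate is position, and there is one observation at each position. The amplitude is the image itself, and under parallel acquisition the noise level varies as well. Unbiased risk estimates are available when the noise level is given \cite{cure}, and several procedures estimate it locally from the image \cite{manjon,aja,tabelow,manjoncoupe}. To our knowledge, the best accuracy that any such procedure can reach has not been determined.

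Two difficulties meet in this problem. The first is that a rough signal resembles noise. For Gaussian regression its effect on variance estimation was found by Wang et al. \cite{wang} and Cai et al. \cite{cai}; in that model an unknown variance does not change the rate for the mean. The second is that the Fisher information is singular at $\eta=0$, since to first order a weak signal only adds to the noise power. Singularities of this kind have been studied for finitely many parameters \cite{rotnitzky,wuyang,yangwu,balanov}. In particular, the rate $n^{-1/8}$ is known for the symmetric normal mixture with unknown variance \cite{dwivedi}, which is the case $q=1$ with constant parameters. Nonparametric rates that depend on the signal strength were obtained by Ray and Schmidt-Hieber \cite{ray} for a known nonlinearity and a known noise level. Recent minimax results in imaging concern a single unknown noise level \cite{shen} or speckle noise \cite{xing}.

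In this paper, we find the minimax rates for the amplitude and the noise power when both are unknown functions, observed on a regular grid, with loss in the supremum norm. The answer is sharp up to constants, logarithms included, in every dimension, for all orders of smoothness, and for lower bounds on the amplitude ranging from zero to a constant. For example, a planar Lipschitz image that may vanish is recovered at the rate $(\log n/n)^{1/6}$ if the noise is known. If the noise power is only known to be twice differentiable, the rate is $(\log n/n)^{1/10}$.

Three features have no counterpart in Gaussian regression. First, fluctuations of the noise level between neighboring pixels can cancel the effect of a signal on the first $k$ moments of the data, and every $k\geq 2$ determines the rate in some regime. Second, the hardest images for estimating the noise can be neither dark nor bright, but have an amplitude equal to an intermediate power of $n$. Third, no estimator, and so no default prior, attains the optimal rates over all orders of smoothness. Adaptation becomes possible if the noise is assumed to be at least twice as smooth as the signal.

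The paper proceeds as follows. Section 2 reviews the moments of the model and builds a confidence region from them. Section 3 states the main theorem. Section 4 applies it to weak, strong and intermediate signals. Section 5 deals with unknown smoothness, and Section 6 concludes. The two main proofs are in the appendices.

\section{Moment Approach}

Fix an integer $q\geq1$ and let $Z$ in (\ref{model}) be standard normal in $\R^q$. We write
\[
\nu=q/2,\qquad Y=X^2,\qquad u=\eta^2,\qquad \sigma=q\alpha^2,
\]
and call $\sigma$ the noise power. The Rician case is $\nu=1$.

\subsection{Moment Identities}

Let $F(w)=\sum_{j\geq0}w^j/(j!\,(\nu)_j)$, where $(\nu)_j$ is the rising factorial. Then $F(|x|^2/4)$ is the average of $e^{x\cdot v}$ over unit vectors $v\in\R^q$, so the Gaussian moment generating function gives
\begin{equation}\label{mgf}
\E F(\nu Yz)=e^{\sigma z}F(\nu uz).
\end{equation}
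Comparing coefficients yields all moments of $Y$. In particular,
\begin{equation}\label{meanvar}
\E Y=u+\sigma,\qquad \nu\operatorname{Var}Y=\sigma^2+2\sigma u.
\end{equation}
The product formula for Bessel functions \cite[9.5.10]{abramowitz} reads $F(w)=\prod_l(1+w/w_l)$ with all $w_l>0$. Hence
\begin{equation}\label{cum}
\log F(\nu z)=\sum_{i\geq1}a_i\frac{z^i}{i!},\qquad a_1=1,\quad a_i\neq0\ \mbox{ for all } i.
\end{equation}
Thus the noise power enters only the linear term of the logarithm of (\ref{mgf}), and each higher term determines $u$. For $\nu=1$ the quadratic term gives the classical formula $\eta^4=2(\E X^2)^2-\E X^4$.

\subsection{Local Moment Statistics}

Let $n=N^d$. At each point $t$ of the grid $\{1/N,\ldots,1\}^d$ we observe $X(t)$ from (\ref{model}), independently, with amplitude $\eta(t)$ and noise power $\sigma(t)$. The parameter is a pair $\theta=(\eta,\sigma)$ of continuous functions on $[0,1]^d$, and for definiteness we take $0\leq\eta\leq3$ and $1\leq\sigma\leq2$.

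The orders of smoothness will lie in an arbitrary interval $[s_0,D]$, where $s_0>0$ and $D$ is an integer, and $L>0$ will be the radius of the smoothness classes. Put
\[
\eps=\frac{\log n}{n},\qquad K=\max(2,\lceil d/s_0\rceil).
\]
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,q,s_0,D,L$, and $n$ is large in terms of these. The norm $\|\cdot\|$ is the supremum norm.

For a large fixed $\ell$, every polynomial $p$ of degree at most $2D$ satisfies $p(0)^2\leq\frac12\sum_{j=1}^\ell p(j)^2$, as one sees from Riemann sums. So $-p(0)=\sum_{j=1}^\ell\gamma_jp(j)$ for weights with $\sum_{j=1}^\ell\gamma_j^2\leq\frac12$. With $\gamma_0=1$ we obtain
\begin{equation}\label{filter}
\sum_{j=0}^\ell\gamma_jp(j)=0\quad(\deg p\leq2D),\qquad \Gamma_k:=\sum_{j=0}^\ell\gamma_j^k\geq\frac12\quad(k\geq2).
\end{equation}

A \emph{block} is a row of grid points $t+(j/N,0,\ldots,0)$, $0\leq j\leq\ell$, and a subscript $j$ denotes the value at its $j$th point. A dyadic cube $Q$ is \emph{admissible} if $n|Q|\geq(\log n)^{2K+1}$. A \emph{local statistic} of $Q$ is the average, over the blocks contained in $Q$, of a product of two monomials. One has degree at most $K$ in $Y_0,\ldots,Y_\ell$. The other has degree at most $2DK$ in the position $t$, after $Q$ is rescaled to the unit cube.

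Let $\CR$ be the set of parameters $\theta$ such that
\[
|W-\E_\theta W|<C_0\sqrt{\eps/|Q|}
\]
for every admissible $Q$ and every local statistic $W$ of $Q$. Multiscale regions of this type are due to Nemirovski \cite{nemirovski} and D\"umbgen and Spokoiny \cite{dumbgen}, and difference filters are a standard tool in variance estimation \cite{wang}.

\begin{proposition}\label{coverage}
If the constant $C_0$ is large enough, then $P_\theta(\theta\in\CR)\geq1-1/n$ for every $\theta$.
\end{proposition}

\begin{proof}
The variables $Y(t)$ have uniformly exponential tails. Truncating them at $C\log n$ changes the sample with probability at most $n^{-2}$, and changes each expectation by $O(n^{-2})$. The truncated summands have bounded variance and are $O((\log n)^K)$. The blocks in $Q$, whose number is of order $n|Q|$, split into $\ell+1$ families of disjoint blocks. By Bernstein's inequality, with probability at least $1-n^{-3}$ the deviation of $W$ is at most a constant times
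\[
\sqrt{\eps/|Q|}+(\log n)^{K+1}/(n|Q|)\leq2\sqrt{\eps/|Q|}.
\]
There are $O(n)$ local statistics, and a union bound finishes the proof.
\end{proof}

\section{Minimax Analysis}

We now introduce the classes of images and the rates, and state the main result.

\begin{definition}\label{defclass}
Let $C^s$ be the set of continuous functions on $[0,1]^d$ that, on every cube of side $h$ in $[0,1]^d$, are within $Lh^s$ of a polynomial of degree at most $D$. For $s,r\in[s_0,D]$ and $A\in[0,1]$, let
\[
\F(s,r,A)=\{(\eta,\sigma):\ \eta\in C^s,\ \sigma\in C^r,\ A\leq\eta\leq3,\ 1\leq\sigma\leq2\}.
\]
\end{definition}

The sets $C^s$ decrease as $s$ grows. Each contains the functions whose H\"older seminorm of order $s$ is at most a suitable constant, and the lower bounds use only such functions. The number $A$ is a floor for the signal strength and may depend on $n$.

The next definition describes when a change of size $\delta$ in an amplitude of size $B$ escapes detection.

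\begin{definition}\label{defrate}
A pair $(\delta,B)$ with $0<\delta\leq B$ and $A\leq B\leq1$ is \emph{hidden} if one of the following holds:
\begin{itemize}
\item[(a)] $\delta^{d/s}(B\delta)^2\leq\eps$;
\item[(b)] $\max\{\delta^{d/s},(B\delta)^{d/r}\}\,(B^3\delta)^2\leq\eps$;
\item[(c)] $\delta^{d/s}(B^{2k+1}\delta)^2\leq\eps$ and $B^{2k-1}\delta\leq n^{-kr/d}$ for some integer $k\geq2$.
\end{itemize}
Let $\delta_n=\delta_n(s,r,A)$ be the supremum of $\delta$ over hidden pairs, and let $\delta_n^0$ be the supremum over pairs satisfying (a). Let $\Delta_n=\Delta_n(s,r,A)$ be the largest of
\[
n^{-2s/d},\qquad\eps^{r/(2r+d)},\qquad\sup\{B\delta:(\delta,B)\mbox{ satisfies (b)}\}.
\]
\end{definition}

In (a) the noise is left unchanged. In (b) the noise power is lowered smoothly so that $\E Y$ is preserved. In (c) it fluctuates from pixel to pixel so that the first $k$ moments of $Y$ are preserved.

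To see why (c) is possible, run a Brownian motion until it first reaches distance $\eta$ from the origin, and then on until a fixed later time. Given the hitting time, its final length is noncentral with amplitude $\eta$. Unconditionally, it is pure noise. This picture is only motivation and is not used in the proofs.

Only the values $k\leq K$ are needed in (c). Indeed, its second inequality reads $(B^2n^{r/d})^k\leq B/\delta$, and remains true when $k$ is lowered. At $k=K$ it gives $B^{2K-1}\delta\leq1/n$, which implies the first inequality.

The upper bounds rest on the following deterministic statement.

\begin{proposition}\label{stability}
Let $(\eta,\sigma)$ and $(\eta',\sigma')$ belong to $\CR\cap\F(s,r,0)$, and suppose that $\max(\eta,\eta')\geq A$ everywhere. Then
\[
\|\eta-\eta'\|\lesssim\delta_n(s,r,A),\qquad\|\sigma-\sigma'\|\lesssim\Delta_n(s,r,A).
\]
If $\sigma=\sigma'$, then $\|\eta-\eta'\|\lesssim\delta_n^0$.
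\end{proposition}

\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}\label{main}
The following hold uniformly in $s,r\in[s_0,D]$ and $A\in[0,1]$.
\begin{itemize}
\item[i)] The minimax risks over all estimators are
\[
\inf_{\hat\eta}\sup_{\theta\in\F(s,r,A)}\E_\theta\|\hat\eta-\eta\|\asymp\delta_n,\qquad
\inf_{\hat\sigma}\sup_{\theta\in\F(s,r,A)}\E_\theta\|\hat\sigma-\sigma\|\asymp\Delta_n.
\]
Both are attained, for all $A$ at once, by selecting a point of $\CR\cap\F(s,r,0)$.
\item[ii)] If the function $\sigma$ is given to the estimator, the minimax risk for $\eta$ is of order $\delta_n^0$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\section{Signal Regimes}

In this section we evaluate the rates of Theorem \ref{main} for three choices of $A$.

\subsection{Signals that may vanish}

\begin{proposition}\label{dark}
For $A=0$ we have $\delta_n^0=\eps^{1/(4+d/s)}$ and
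\[
\delta_n=\max\left\{\eps^{1/(4+d/s)},\ \eps^{1/(8+\min(d/s,\,2d/r))},\ n^{-r/(2d)}\right\}.
\]
If $r\geq2s$, then $\Delta_n=\max\{\eps^{1/(4+d/r)},n^{-2s/d}\}$. If $r<2s$, then $\Delta_n=\eps^{1/E'}$ with
\[
E'=\max\left\{2+\frac dr,\ 4+\frac d{2s},\ 6+\frac{d-4s}{r}\right\}.
\]
\end{proposition}

\begin{proof}
For fixed $\delta$, conditions (a)--(c) are weakest at $B=\delta$. There (a) and (b) give the first two terms of $\delta_n$, and (c) reduces to $\delta^2\leq n^{-r/d}$.

For $\Delta_n$, put $\Delta=B\delta$. The left side of (b) becomes $B^4\Delta^2\max\{(\Delta/B)^{d/s},\Delta^{d/r}\}$, and we minimize it over $\sqrt\Delta\leq B\leq1$. If $r\geq2s$, the minimum is $\Delta^{4+d/r}$, at $B=\sqrt\Delta$. If $r<2s$ and $d\leq4s$, it is $\Delta^{4+d/(2s)}$, at the same point. If $s\leq r<2s$ and $d>4s$, it is $\Delta^{6+(d-4s)/r}$, at $B=\Delta^{1-s/r}$. If $r<s$ and $d>4s$, it is $\Delta^{2+d/s}$, at $B=1$. Taking the maximum of the resulting rate with $n^{-2s/d}$ and $\eps^{r/(2r+d)}$ gives the formulas.
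\end{proof}

Consequently $n^{-1/E}\leq\delta_n\leq\eps^{1/E}$, where
\begin{equation}\label{exponent}
E=E(s,r)=\max\left\{4+\frac ds,\ 8+\min\left(\frac ds,\frac{2d}r\right),\ \frac{2d}r\right\}.
\end{equation}
The rate for known noise survives exactly when $2d/r\leq d/s-4$. So for $s\geq d/4$, which includes Lipschitz images in two and three dimensions, an unknown noise level costs a power of $n$ however smooth it is. When $s<r<2s$ and $d>4s$, the least favorable amplitude for the noise is $\Delta_n^{1-s/r}$, strictly between $\sqrt{\Delta_n}$ and $1$.

\subsection{Strong signals}

\begin{proposition}
For $A=1$ we have $\delta_n=\delta_n^0=\eps^{s/(2s+d)}$ and $\Delta_n=\max\{\eps^{r/(2r+d)},n^{-2s/d}\}$.
\end{proposition}

\begin{proof}
Here $B=1$, so (b) and (c) imply (a), and (b) implies $\delta^{2+d/r}\leq\eps$.
\end{proof}

These are the exponents of Gaussian regression \cite{wang,cai}. The mean of a Rician observation depends on the noise level, and yet the rate for the amplitude is unaffected by it for every $r>0$.

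\subsection{Intermediate signals}

Between the two extremes, no value of $k$ can be dropped from Definition \ref{defrate}.

\begin{proposition}\label{cascade}
Fix $s>0$ and an integer $k\geq2$. Let $\beta>0$ be so small that
\[
\omega:=\frac{1-(4k+2)\beta}{2+d/s}>\beta,
\]
and take $A=n^{-\beta}$ and $r=d(\omega+(2k-1)\beta)/k$, with $[s_0,D]$ containing $s$ and $r$. Then $\delta_n=n^{-\omega}$ for large $n$. Conditions (a), (b), and (c) with any other index force $\delta$ to be smaller by a power of $n$.
\end{proposition}

\begin{proof}
The pair $(n^{-\omega},A)$ satisfies (c) with index $k$, and the second inequality there is an equality, so no larger $\delta$ does. Each of (a), (b), and (c) with a smaller index implies $\delta^{2+d/s}A^{4k-2}\leq\eps$, that is, $\delta\leq n^{-\omega}(A^4\log n)^{1/(2+d/s)}$. Condition (c) with a larger index implies $\delta\leq n^{-\omega}n^{-r/d}A^{-2}=n^{-\omega-(\omega-\beta)/k}$.
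\end{proof}

\section{Unknown Smoothness}

The estimator in Theorem \ref{main} uses $s$ and $r$. We next ask what a default procedure, which uses neither, can achieve. For $p=(s,r)$ and $p'=(s',r')$, let $p\wedge p'$ be the coordinatewise minimum.

\begin{theorem}\label{adapt}
\leavevmode
\begin{itemize}
\item[i)] There are estimators $\hat\eta$ and $\hat\sigma$, not depending on $s,r,A$, whose risks on $\F(s,r,A)$ are $O(\delta_n)$ and $O(\Delta_n)$ for all $A\in[0,1]$ and all $s,r\in[s_0,D]$ with $r\geq2s$.
\item[ii)] Let $\mathcal A\subset[s_0,D]^2$ and $e:\mathcal A\to(0,\infty)$. One sequence of estimators of $\eta$ can have risk $O(\eps^{1/e(p)})$ on $\F(p,0)$ for every $p\in\mathcal A$ if and only if
\begin{equation}\label{frontier}
\max\{e(p),e(p')\}\geq E(p\wedge p')\quad\mbox{for all }p,p'\in\mathcal A.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Attach a target rate $\psi\in[\eps,1]$ to each class under consideration. Among the classes that meet $\CR$, select one, $\F(\hat s,\hat r,\hat A)$, whose target is within a factor two of the infimum, and select a point of it in $\CR$. This can be done measurably: merge the classes whose targets lie in the same dyadic interval, and use countable dense subsets, since $\CR$ is open.

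Suppose that the true parameter lies in $\CR\cap\F(s,r,A)$. Then the selected target is at most twice the true one. Also, Proposition \ref{stability} applies with
\begin{equation}\label{join}
\min(s,\hat s),\qquad\min(r,\hat r),\qquad\max(A,\hat A).
\end{equation}
The event that the true parameter is outside $\CR$ adds $O(1/n)$ to the risk.

For item $i)$, let $r\geq2s$. Then (c) gives $\delta^2\leq n^{-r/d}\leq n^{-2s/d}$, and so implies (a). The maximum in (b) equals $(B\delta)^{d/r}$. Hence $\delta_n$ is the maximum of a function of $(s,A)$ and a function of $(r,A)$, both nonincreasing in $A$, and the same is true of $\Delta_n$. The inequality $r\geq2s$ is preserved in (\ref{join}). So the rate at (\ref{join}) is at most the larger of the rates of the two classes. It remains to take $\psi=\delta_n$ for $\hat\eta$ and $\psi=\Delta_n$ for $\hat\sigma$.

For sufficiency in item $ii)$, take $\psi=\eps^{1/e(p)}$. By (\ref{frontier}), the error is at most a constant times $\eps^{1/E(p\wedge\hat p)}\leq\max\{\psi(p),\psi(\hat p)\}\leq2\psi(p)$.

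For necessity, Theorem \ref{main} gives $e(p)\geq E(p)$. So we may assume that $E_*=E(p\wedge p')$ exceeds both $E(p)$ and $E(p')$. By (\ref{exponent}), after relabeling we have $s<s'$, $r'<r$ and $E_*=8+\min(d/s,2d/r')$. Put $\delta=n^{-1/E_*}$ and $h=\max(\delta^{1/s},\delta^{2/r'})$, so that $nh^d\delta^8=1$. Let $\varphi$ be a smooth bump of height one on a cube of side $h$, as in Appendix B, and consider
\[
\eta_1=\delta(1+c\varphi),\quad\sigma_1=1,\qquad\qquad\eta_2=\delta,\quad\sigma_2=1+\eta_1^2-\delta^2.
\]
For small $c$ these lie in $\F(p,0)$ and $\F(p',0)$, respectively. Lemma \ref{chisq}, with $B=\delta$, $k=1$ and $w=3c\delta^2$, bounds the chi-square divergence at each pixel of the cube by $O(c^2\delta^8)$. For small $c$ the two laws of the image are therefore within $1/2$ in total variation. Every estimator then has risk at least $c\delta/8$ at one of them, which proves (\ref{frontier}).
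\end{proof}

For example, in the plane $E(1,4)=E(2,2)=9$, while $E(1,2)=10$. Each of the classes $\F(1,4,0)$ and $\F(2,2,0)$ permits the rate $\eps^{1/9}$, but no estimator improves on $n^{-1/10}$ on both. This applies to the posterior mean or median under any prior, hierarchical or not. The data reveal a bump in $\E Y$, but not whether it belongs to the signal or to the noise.

\section{Conclusions}

We have determined how accurately the amplitude and the noise power can be recovered from one Rician or noncentral chi image. For strong signals the exponents are those of Gaussian regression. For weak signals the unknown noise usually dominates the error, and it does so through mechanisms that do not appear with identically distributed data. For objective Bayesian analysis, Theorem \ref{adapt} shows that a prior on the two functions cannot be optimal over all orders of smoothness.

The results assume a regular grid, independent observations and known degrees of freedom, and they concern the supremum norm. Our estimator solves a nonconvex feasibility problem, and we do not claim an efficient algorithm for it. Nor have we shown that a posterior distribution attains the rates. Finding a prior that does so when $r\geq2s$ is a natural next step, as is the treatment of edges and of correlated noise.

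\begin{thebibliography}{99}

\bibitem{rice} S.O. Rice, \emph{Mathematical analysis of random noise}, Bell Syst. Tech. J. 24 (1945), pp. 46--156.

\bibitem{talukdar} K.K. Talukdar and W.D. Lawing, \emph{Estimation of the parameters of the Rice distribution}, J. Acoust. Soc. Am. 89 (1991), pp. 1193--1197.

\bibitem{achire} E. Achire, E. Ramos, and P.L. Ramos, \emph{On the posterior property of the Rician distribution}, arXiv:2410.00142 (2024).

\bibitem{cure} F. Luisier, T. Blu, and P.J. Wolfe, \emph{A CURE for noisy magnetic resonance images: Chi-square unbiased risk estimation}, arXiv:1106.2848 (2011).

\bibitem{manjon} J.V. Manj\'on, P. Coup\'e, L. Mart\'i-Bonmat\'i, D.L. Collins, and M. Robles, \emph{Adaptive non-local means denoising of MR images with spatially varying noise levels}, J. Magn. Reson. Imaging 31 (2010), pp. 192--203.

\bibitem{aja} S. Aja-Fern\'andez, T. Pieciak, and G. Vegas-S\'anchez-Ferrero, \emph{Spatially variant noise estimation in MRI: A homomorphic approach}, Med. Image Anal. 20 (2015), pp. 184--197.

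\bibitem{tabelow} K. Tabelow, H.U. Voss, and J. Polzehl, \emph{Local estimation of the noise level in MRI using structural adaptation}, Med. Image Anal. 20 (2015), pp. 76--86.

\bibitem{manjoncoupe} J.V. Manj\'on and P. Coup\'e, \emph{MRI denoising using deep learning and non-local averaging}, arXiv:1911.04798 (2019).

\bibitem{wang} L. Wang, L.D. Brown, T.T. Cai, and M. Levine, \emph{Effect of mean on variance function estimation in nonparametric regression}, Ann. Statist. 36 (2008), pp. 646--664.

\bibitem{cai} T.T. Cai, M. Levine, and L. Wang, \emph{Variance function estimation in multivariate nonparametric regression with fixed design}, J. Multivariate Anal. 100 (2009), pp. 126--136.

\bibitem{rotnitzky} A. Rotnitzky, D.R. Cox, M. Bottai, and J. Robins, \emph{Likelihood-based inference with singular information matrix}, Bernoulli 6 (2000), pp. 243--284.

\bibitem{wuyang} Y. Wu and P. Yang, \emph{Optimal estimation of Gaussian mixtures via denoised method of moments}, Ann. Statist. 48 (2020), pp. 1981--2007.

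\bibitem{yangwu} K. Yang and Y. Wu, \emph{Exact global minimax risk near nonidentification}, arXiv:2610.32546 (2026).

\bibitem{balanov} A. Balanov, T. Bendory, and D. Edidin, \emph{Sample complexity of weak-signal latent-variable models}, arXiv:2610.24770 (2026).

\bibitem{dwivedi} R. Dwivedi, N. Ho, K. Khamaru, M.J. Wainwright, M.I. Jordan, and B. Yu, \emph{Sharp analysis of expectation-maximization for weakly identifiable models}, in Proc. AISTATS, 2020.

\bibitem{ray} K. Ray and J. Schmidt-Hieber, \emph{Minimax theory for a class of nonlinear statistical inverse problems}, Inverse Problems 32 (2016), 065003.

\bibitem{shen} Z. Shen, \emph{A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample}, arXiv:2609.33008 (2026).

\bibitem{xing} H. Xing, S. Jana, and A. Maleki, \emph{Minimax analysis of estimation problems in coherent imaging}, arXiv:2508.18503 (2025).

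\bibitem{abramowitz} M. Abramowitz and I.A. Stegun, \emph{Handbook of Mathematical Functions}, Dover, New York, 1972.

\bibitem{nemirovski} A. Nemirovski, \emph{Topics in non-parametric statistics}, in Lecture Notes in Math. 1738, Springer, Berlin, 2000.

\bibitem{dumbgen} L. D\"umbgen and V.G. Spokoiny, \emph{Multiscale testing of qualitative hypotheses}, Ann. Statist. 29 (2001), pp. 124--152.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{stability}}

We first locate a cube on which two smooth functions are both large and nearly constant.

\begin{lemma}\label{cube}
There is $c_*>0$ such that the following holds for each $\zeta\in(0,1/8]$. Let $f$ and $f_1$ each be a sum or difference of two functions in $C^s$, and let $0<|f(t)|\leq|f_1(t)|\leq6$. Then there are a dyadic cube $Q$ of side $h$ and numbers $x,y$ such that $|x|\geq c_*|f(t)|$, $|y|\geq c_*|f_1(t)|$,
\[
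|f-x|\leq\zeta|x|\ \mbox{ and }\ |f_1-y|\leq\zeta|y|\ \mbox{ on }Q,\qquad Lh^s\leq\zeta|x|,\qquad h\geq c(\zeta)|f(t)|^{1/s},
\]
where $c(\zeta)>0$.
\end{lemma}

\begin{proof}
Take a cube $Q_0\ni t$ of side $h_0=(\zeta_1|f(t)|)^{1/s}$, with $\zeta_1$ small in terms of $\zeta$. On $Q_0$, the functions $f$ and $f_1$ are within $2L\zeta_1|f(t)|$ of polynomials $P$ and $P_1$ of degree at most $D$. Their norms on $Q_0$ are at least $|f(t)|/2$ and $|f_1(t)|/2$.

A product of nonzero polynomials is nonzero, so compactness gives $\|PP_1\|\geq2c_*\|P\|\|P_1\|$ on any cube. At a point $t_1$ where $|PP_1|$ is largest, $x=P(t_1)$ and $y=P_1(t_1)$ therefore satisfy $|x|\geq2c_*\|P\|$ and $|y|\geq2c_*\|P_1\|$. We have $|\nabla P|\lesssim\|P\|/h_0$, and likewise for $P_1$. So a dyadic cube $Q\subset Q_0$ near $t_1$, whose side is a small multiple of $\zeta h_0$, has the required properties.
\end{proof}

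Write $g_\eta=n^{-s/d}$, $g_\sigma=n^{-r/d}$ and $\Delta=\|\sigma-\sigma'\|$. Let $\E$ and $\E'$ denote expectations under the two parameters. For an admissible cube $Q$, put $\lambda=\sqrt{\eps/|Q|}$, and let $\langle f\rangle$ be the average of $\Gamma_2^{-1}\sum_j\gamma_j^2f_j$ over the blocks in $Q$. This is the mean of $f$ under a probability measure on $Q$.

Both parameters lie in $\CR$. Hence, if the average $\overline T$ of $T$ over the blocks in $Q$ is a linear combination of local statistics with bounded coefficients,
\begin{equation}\label{agree}
|\E\overline T-\E'\overline T|\lesssim\lambda.
\end{equation}
Taking $T=\sum_j\gamma_j^2Y_j$ gives
\begin{equation}\label{first}
|\langle u-u'\rangle+\langle\sigma-\sigma'\rangle|\lesssim\lambda.
\end{equation}
On a block, $\sigma$ is within $O(g_\sigma)$ of a polynomial of degree at most $D$, and $u$ is within $O(g_\eta(\eta+g_\eta))$ of the square of one. By (\ref{filter}), both parameters therefore satisfy
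\begin{equation}\label{bias}
\Big|\sum_j\gamma_j\sigma_j\Big|\lesssim g_\sigma,\qquad
\Big(\sum_j\gamma_ju_j\Big)^2\lesssim g_\eta^2\sum_j\gamma_j^2u_j+g_\eta^4.
\end{equation}

\medskip
\noindent\textbf{Step 1: the amplitude.} Fix $t$ with $\delta=|\eta(t)-\eta'(t)|>0$, and put $b=\eta(t)+\eta'(t)$. We claim that
\begin{align}
b\delta&\lesssim\Delta+\sqrt{\eps/\delta^{d/s}},\label{amp1}\\
b^{2k-1}\delta&\lesssim g_\sigma^k+\sqrt{\eps/\delta^{d/s}}\qquad(2\leq k\leq K).\label{ampk}
\end{align}

Apply Lemma \ref{cube} to $f=\eta-\eta'$ and $f_1=\eta+\eta'$, with a small constant $\zeta$ to be fixed below. By symmetry we may assume $x>0$. Then $\delta\lesssim x\lesssim y\lesssim1$ and $b\lesssim y$. If $Q$ is not admissible, then $\delta^{d/s}\lesssim(\log n)^{2K+1}/n$. This implies $\delta^{2+d/s}\lesssim\eps$, and both claims hold.

So let $Q$ be admissible, and note that $\lambda\lesssim\sqrt{\eps/\delta^{d/s}}$ once $\zeta$ is fixed. Since $u-u'\gtrsim xy$ on $Q$, inequality (\ref{first}) proves (\ref{amp1}). If $y^2\leq g_\sigma/\zeta$, then (\ref{ampk}) is immediate. We therefore assume $g_\sigma<\zeta y^2$. Also $g_\eta\leq h^s\leq\zeta x/L$.

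Let $P$ be a polynomial of degree at most $D$ with $|\eta'-P|\leq\zeta x$ on $Q$, and put $w=P^2$. On each block, define $T_k$ by the formal series
\[
\sum_{k\geq0}T_k\frac{z^k}{k!}=\prod_{j=0}^\ell\frac{F(\nu\gamma_jY_jz)}{F(\nu\gamma_jw_jz)}.
\]
Each $T_k$ is a fixed polynomial of degree $k$ in the $Y_j$ and $w_j$, and $P$ is bounded on $Q$. So (\ref{agree}) applies for $k\leq K$. By independence, (\ref{mgf}), (\ref{cum}) and $\sum_j\gamma_jw_j=0$,
\[
\sum_{k\geq0}\E T_k\frac{z^k}{k!}=\exp\Big(\sum_{i\geq1}\kappa_i\frac{z^i}{i!}\Big),
\]
where
\[
\kappa_1=\sum_j\gamma_j(\sigma_j+u_j),\qquad\kappa_i=a_i\sum_j\gamma_j^i(u_j^i-w_j^i)\quad(i\geq2).
\]
The same holds under $\E'$, with coefficients $\kappa_i'$.

In the following estimates the constants do not depend on $\zeta$. By (\ref{bias}),
\[
|\kappa_1|+|\kappa_1'|\lesssim g_\sigma+\zeta xy\lesssim\zeta y^2.
\]
For $2\leq i\leq K$ we have $u'^{\,i}-w^i=O(\zeta xy^{2i-1})$ on $Q$. The function
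\[
u^i-u'^{\,i}=(\eta-\eta')\sum_{l=0}^{2i-1}\eta^l\eta'^{\,2i-1-l}
\]
is positive and of exact order $xy^{2i-1}$ on $Q$, and its oscillation there is $O(\zeta xy^{2i-1})$. Recall that $\Gamma_i\geq1/2$ and $a_i\neq0$. For small $\zeta$ it follows that, on every block,
\[
\kappa_i/a_i\asymp xy^{2i-1},\qquad\kappa_i'=O(\zeta xy^{2i-1}).
\]

Now $\E T_k$ is the sum of $\kappa_k$, of $\kappa_1^k$, and of fixed multiples of products $\kappa_{i_1}\cdots\kappa_{i_m}$ with $m\geq2$, $i_1\geq2$ and $i_1+\cdots+i_m=k$. Such a product is $O((\zeta+x/y)xy^{2k-1})$, and none occurs when $k=2$. Moreover, $\kappa_1^k=O(g_\sigma^k+\zeta xy^{2k-1})$. Hence, if $k=2$ or $x\leq\zeta y$,
\[
\E T_k=\kappa_k+O(g_\sigma^k+\zeta xy^{2k-1}),\qquad\E'T_k=O(g_\sigma^k+\zeta xy^{2k-1}).
\]
The sign of $\kappa_k$ is the same on all blocks. We fix $\zeta$ small, average, and use (\ref{agree}) to obtain
\begin{equation}\label{xy}
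xy^{2k-1}\lesssim g_\sigma^k+\lambda.
\end{equation}
If instead $x>\zeta y$, the case $k=2$ gives $y^4\lesssim g_\sigma^2+\lambda$. As $y$ is bounded, $y^{2k}\lesssim g_\sigma^k+\lambda$, so (\ref{xy}) holds again. This proves (\ref{ampk}).

\medskip
\noindent\textbf{Step 2: the noise.} We claim that, for a large constant $C_1$, either
\begin{equation}\label{small}
\Delta\leq C_1\big(g_\eta^2+\eps^{r/(2r+d)}\big),
\end{equation}
or there is an admissible cube on which
\begin{equation}\label{noise}
|\langle u-u'\rangle|\gtrsim\Delta,\qquad\Delta^{d/r}\big(\Delta\langle u+u'\rangle\big)^2\lesssim\eps.
\end{equation}

Suppose that (\ref{small}) fails. Apply Lemma \ref{cube}, with $r$ in place of $s$, to $f=f_1=\sigma-\sigma'$ at a point where $|f|=\Delta$. We choose $\zeta$ small and then $C_1$ large. By symmetry we may assume $x>0$, and then $x\asymp\Delta$. The cube is admissible because $|Q|\gtrsim\eps^{d/(2r+d)}$. Each of $\lambda$, $g_\eta^2$ and $g_\sigma$ is at most $\zeta\Delta$, where for the last we use $g_\sigma\leq\eps^{r/(2r+d)}$. By (\ref{first}), $\langle u'-u\rangle\asymp\Delta$, and consequently $\Delta+\langle u\rangle\asymp\langle u+u'\rangle$.

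Let $S$ be a polynomial of degree at most $D$ with $|\sigma'-S|\leq\zeta x$ on $Q$, and put
\[
T=\nu\Big(\sum_j\gamma_jY_j\Big)^2-\sum_j\gamma_j^2(2S_jY_j-S_j^2).
\]
By (\ref{meanvar}),
\[
\E T=\sum_j\gamma_j^2(\sigma_j-S_j)(\sigma_j-S_j+2u_j)+\nu\Big(\sum_j\gamma_j(\sigma_j+u_j)\Big)^2.
\]
Since $\sigma-S\geq x/2$ on $Q$, we have $\E\overline T\gtrsim\Delta(\Delta+\langle u\rangle)$. The same formula under $\E'$, together with (\ref{bias}), gives $|\E'\overline T|\lesssim\zeta\Delta(\Delta+\langle u'\rangle)$. These constants do not depend on $\zeta$. For small $\zeta$, inequality (\ref{agree}) now yields $\Delta\langle u+u'\rangle\lesssim\lambda$, which proves (\ref{noise}).

\medskip
\noindent\textbf{Step 3: the bound for $\eta$.} Keep the notation of Step 1. Put $\delta_0=c\delta$ and $B=\max(A,\delta_0)$, where $c$ is a small constant. Then $B\leq\min(b,1)$. It suffices to show that $(\delta_0,B)$ is hidden.

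Suppose that (a) fails for this pair. Then $\delta_0>g_\eta$, and (\ref{amp1}) gives $\delta^2\leq b\delta\lesssim\Delta$. This is impossible if $\sigma=\sigma'$, which proves the last assertion of the proposition. In general, it implies
\begin{equation}\label{halfb}
(B\delta_0)^{d/r}(B^3\delta_0)^2\leq\eps.
\end{equation}
Indeed, $B\delta_0\lesssim c\Delta$ and $g_\eta^2\lesssim c^2\Delta$. If (\ref{small}) holds, then $\Delta\lesssim\eps^{r/(2r+d)}$, and (\ref{halfb}) follows. If (\ref{noise}) holds, then $\langle u+u'\rangle\gtrsim\max(A^2,\Delta)\gtrsim B^2$, and (\ref{halfb}) follows again.

By (\ref{ampk}), for each $k$ with $2\leq k\leq K$,
\[
\delta_0^{d/s}(B^{2k-1}\delta_0)^2\leq\eps\qquad\mbox{or}\qquad B^{2k-1}\delta_0\leq g_\sigma^k.
\]
For $k=K$ the second inequality implies the first, since $g_\sigma^K\leq1/n$. Let $k_*$ be the least index for which the first holds. If $k_*=2$, then (\ref{halfb}) gives (b). If $k_*\geq3$, then (c) holds with $k=k_*-1$.

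\medskip
\noindent\textbf{Step 4: the bound for $\sigma$.} If (\ref{small}) holds, then $\Delta\lesssim\Delta_n$. So assume (\ref{noise}), and put $b_1^2=\langle u+u'\rangle$. Since
\[
\langle|u-u'|\rangle\gtrsim\Delta\,\big\langle1+(u+u')/b_1^2\big\rangle,
\]
there is a point $t$ at which, in the notation of Step 1,
\[
b\delta=|u(t)-u'(t)|\gtrsim\Delta\max(1,b^2/b_1^2).
\]
Let $B=\min(b,b_1,1)$. Then $B\geq A$, $B^2\gtrsim\Delta$ and $\delta\gtrsim\Delta/B$.

Apply (\ref{ampk}) at $t$ with $k=2$. If $b^3\delta\lesssim g_\sigma^2$, then $\Delta\lesssim b\delta\lesssim g_\sigma\leq\Delta_n$. Otherwise $\delta^{d/s}(b^3\delta)^2\lesssim\eps$, and with (\ref{noise}) this gives
\[
\max\{(\Delta/B)^{d/s},\Delta^{d/r}\}\,(B^2\Delta)^2\lesssim\eps.
\]
For a small constant $c$, the pair $(c\Delta/B,B)$ then satisfies (b). Hence $c\Delta\leq\Delta_n$. \qed

\section{Proof of Theorem \ref{main}}

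\noindent\textbf{Upper bounds.} Fix a countable dense subset of $\F(s,r,0)$. Select its first element in the open set $\CR$, or any fixed element if there is none. By Propositions \ref{coverage} and \ref{stability}, the risks are $O(\delta_n+1/n)$ and $O(\Delta_n+1/n)$, and both rates exceed $1/n$. For item $ii)$, make the same selection among the parameters with the given $\sigma$.

\medskip
The lower bounds use moment matching, as in \cite{wang,wuyang}, in the following form. We write $\kappa_i(\tau)$ for the cumulants of a random variable $\tau$.

\begin{lemma}\label{chisq}
Let $0<B\leq1$, $0\leq k\leq K$, and $u,u'\in[0,4B^2]$ with $|u-u'|\leq w$. Let $\tau,\tau'$ be random variables in $[0,B^2/8]$ such that
\begin{gather}
|\E\tau^j-\E\tau'^{\,j}|\leq jw\,(B^2/8)^{j-1}\qquad(j\geq1),\label{close}\\
\kappa_i(\tau)+a_iu^i=\kappa_i(\tau')+a_iu'^{\,i}\qquad(1\leq i\leq k).\label{match}
\end{gather}
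Let $P$ be the law of $Y$ with squared amplitude $u$ and random noise power $1+\tau$, and define $P'$ likewise. Then $\chi^2(P'\|P)\lesssim(B^{2k}w)^2$.
\end{lemma}

\begin{proof}
Let $f_{u,\sigma}$ be the density of $Y$. For $u\leq4$ and $1\leq\sigma\leq9/8$, the ratio
\[
\frac{f_{u,\sigma}(y)}{f_{0,1}(y)}=\sigma^{-\nu}e^{-\nu u/\sigma}e^{\nu y(1-1/\sigma)}F(\nu^2uy/\sigma^2)
\]
is bounded below by a positive constant, and is bounded in $L^2(f_{0,1})$. The Laguerre polynomials $L_j^{(\nu-1)}(\nu y)$ form an orthogonal basis of that space, with squared norms $(\nu)_j/j!$. By Parseval's identity,
\[
\chi^2(P'\|P)\lesssim\sum_{j\geq0}\frac{j!}{(\nu)_j}\,b_j^2,\qquad b_j=\int L_j^{(\nu-1)}(\nu y)\,d(P'-P)(y).
\]
By (\ref{mgf}), (\ref{cum}) and (\ref{match}), the first $k$ moments of $P$ and $P'$ agree. So $b_j=0$ for $j\leq k$.

The generating function of these polynomials is $(1-z)^{-\nu}e^{-\nu yz/(1-z)}$ \cite[22.9.15]{abramowitz}. Under $f_{u,\sigma}$ we have $\E e^{-\nu\xi Y}=(1+\sigma\xi)^{-\nu}e^{-\nu u\xi/(1+\sigma\xi)}$. Therefore
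\[
\sum_jb_jz^j=\E G(z;u',\tau')-\E G(z;u,\tau),\qquad G(z;u,\tau)=(1+\tau z)^{-\nu}\exp\left(-\frac{\nu uz}{1+\tau z}\right).
\]
For complex $|z|\leq2/B^2$ and $|\tau|\leq B^2/4$, the function $G$ is holomorphic and bounded, and $\partial_uG=O(B^{-2})$. Its $j$th Taylor coefficient in $\tau$ is thus $O((4/B^2)^j)$. By (\ref{close}), the difference above is $O(w/B^2)$ on $|z|\leq2/B^2$. Cauchy's estimate gives $|b_j|\lesssim(w/B^2)(B^2/2)^j$, and summing over $j>k$ proves the lemma.
\end{proof}

For constants $\tau,\tau'$, condition (\ref{close}) holds as soon as $|\tau-\tau'|\leq w$.

\medskip
\noindent\textbf{The testing argument.} Suppose that $1/n\lesssim h^d\leq n^{-c'}$ for a constant $c'>0$. Take $M\asymp h^{-d}$ disjoint open cubes $Q_m$ of side $h$. Let $\varphi_m$ be rescaled copies of one smooth bump, supported in $Q_m$, with $0\leq\varphi_m\leq1=\|\varphi_m\|$. By Taylor's formula, a constant plus any combination of the $\varphi_m$ and $\varphi_m^2$ belongs to $C^s$ if its coefficients are at most a small multiple of $h^s$. Using bumps of width $1/N$ in the same way, any values on the grid that are within a small multiple of $n^{-s/d}$ of a constant extend to a function in $C^s$. The same holds with $r$ in place of $s$.

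We shall construct priors $\Pi_0,\ldots,\Pi_M$ on $\F(s,r,A)$ under which the observations are independent. Write $P_m$ for their joint law under $\Pi_m$. At each pixel outside $Q_m$, the marginals of $P_m$ and $P_0$ will coincide. At each of the $O(nh^d)$ pixels inside $Q_m$, their chi-square divergence will be
\begin{equation}\label{pixel}
O(c^2\eps/h^d),
\end{equation}
where $c$ is a small constant at our disposal. The likelihood ratios $dP_m/dP_0$ are independent under $P_0$. Hence, for small $c$,
\[
\chi^2\Big(\frac1M\sum_{m=1}^MP_m\,\Big\|\,P_0\Big)\leq\frac1M\exp\big(O(c^2\log n)\big)\longrightarrow0.
\]
Suppose that the function to be estimated is fixed under $\Pi_0$, and is at distance at least $\rho$ from this value under every other $\Pi_m$. An estimator with risk much smaller than $\rho$ would then distinguish $P_0$ from the mixture. So the minimax risk is at least a constant times $\rho$.

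\medskip
\noindent\textbf{Hidden pairs.} Let $(\delta,B)$ be hidden. Put $h=\delta^{1/s}$ in cases (a) and (c), and $h=\max\{\delta^{1/s},(B\delta)^{1/r}\}$ in case (b). In every case $\delta^{8+d/s}\leq\eps$ or $\delta^2\leq n^{-r/d}$, so $h^d\leq n^{-c'}$. For the amplitude we need only pairs with $\delta\geq\eps^{s/(2s+d)}$, since this value satisfies (a) with $B=1$. For the noise we need only pairs with $B\delta\geq\eps^{r/(2r+d)}$. So we may also assume $h^d\geq1/n$.

The amplitudes will be
\[
\eta_0=B,\qquad\eta_m=B+c\delta\varphi_m,\qquad\mbox{so that}\quad0\leq\eta_m^2-B^2\leq3cB\delta.
\]
For small $c$ they belong to $C^s$ and take values in $[A,2B]$. They are separated from $\eta_0$ by $c\delta$.

\emph{Case (a).} Take $\sigma=1$ under every prior. Lemma \ref{chisq} with $k=0$ gives the divergence $O((cB\delta)^2)$, so (\ref{pixel}) holds. The noise power is the same throughout, and this also proves the lower bound in item $ii)$.

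\emph{Case (b).} Take $\sigma_m=1+3cB\delta-(\eta_m^2-B^2)$ for $0\leq m\leq M$. These functions lie in $C^r$ because $B\delta\leq h^r$. Lemma \ref{chisq} with $k=1$ gives the divergence $O((cB^3\delta)^2)$, so (\ref{pixel}) holds. Since $\|\sigma_m-\sigma_0\|\geq2cB\delta$, we obtain a lower bound of order $\delta$ for the amplitude and one of order $B\delta$ for the noise.

\emph{Case (c).} As noted after Definition \ref{defrate}, we may assume $k\leq K$. Put $g=c_1\min(n^{-r/d},B^2)$. Here $c_1\leq1/8$ is a constant, fixed before $c$, such that any values in $[1,1+g]$ on the grid extend to a function in $C^r$ with values in $[1,2]$. By the second inequality in (c) and $\delta\leq B$,
\[
\omega:=\frac\delta B\Big(\frac{B^2}g\Big)^k\lesssim1.
\]

Under $\Pi_0$, let the noise powers at the pixels be independent copies of $1+\tau$, with $\tau$ uniform on $[0,g]$. Under $\Pi_m$ we keep them independent and change their laws inside $Q_m$. Consider a pixel there, and put $u=B^2$ and $u'=\eta_m(t)^2$.

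Equation (\ref{match}) prescribes the first $k$ cumulants of $\tau'$. The $i$th differs from that of $\tau$ by $O(cB^{2i-1}\delta)$, and both are $O(B^{2i})$. Moments are weighted homogeneous polynomials in cumulants. So for $j\leq k$, the prescribed $j$th moment differs from $\E\tau^j$ by
\[
O(cB^{2j-1}\delta)=O(c\,\omega g^j).
\]
The linear map that takes a polynomial of degree at most $k$ to its moments of orders $0,\ldots,k$ on $[0,1]$ is invertible. Hence the prescribed moments are those of $g^{-1}(1+p(x/g))$ on $[0,g]$, for a polynomial $p$ with $\int_0^1p=0$ and $\sup_{[0,1]}|p|=O(c\,\omega)$. For small $c$ this is a probability density, and we take it as the law of $\tau'$.

For $j>k$,
\[
|\E\tau^j-\E\tau'^{\,j}|\lesssim c\,\omega g^j=cB^{2k-1}\delta\,g^{j-k}.
\]
Since $g\leq B^2/8$, condition (\ref{close}) holds with $w\asymp cB\delta$. Lemma \ref{chisq} gives the divergence $O((cB^{2k+1}\delta)^2)$, and (\ref{pixel}) follows from the first inequality in (c). This completes the lower bound for the amplitude.

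\medskip
\noindent\textbf{The remaining terms of $\Delta_n$.} For the term $\Delta=\eps^{r/(2r+d)}$, take $h=\Delta^{1/r}$, $\eta=1$, $\sigma_0=1$ and $\sigma_m=1+c\Delta\varphi_m$. Lemma \ref{chisq}, with $B=1$ and $k=0$, gives (\ref{pixel}).

For the term $n^{-2s/d}$ we adapt the argument of Wang et al. \cite{wang}. Put $\rho=cn^{-s/d}$. By Gaussian quadrature there is a bounded random variable whose first $K$ moments are those of $N(0,1)$. At each pixel, independently, let $\xi\in\R^q$ have independent coordinates with this law, and take the amplitude $|2v+\rho\xi|$ and the noise power $1$. For small $c$ these values extend to a member of $\F(s,r,A)$. By rotation invariance, each observation is distributed as $|2v+\rho\xi+\alpha Z|$ with $\alpha^2=1/q$.

Compare this with the constant parameter $\eta=2$, $\sigma=1+q\rho^2$. It gives the same expression with $\xi$ replaced by a standard normal vector. Taylor's formula in $L^1$ for the density of $\alpha Z$ shows that the two laws of an observation are within $O(\rho^{K+1})$ in total variation. Since $Ks\geq d$, the two laws of the image are within $O(n\rho^{K+1})=o(1)$. The noise powers differ by $q\rho^2$, so the minimax risk is at least a constant times $n^{-2s/d}$. \qed

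\end{document}
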